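# THE OPTIMAL VALUE OF A LINEAR PROGRAM UNDER SIMULTANEOUS CHANGES IN MATRIX COEFFICIENTS: AN EXACT DESCRIPTION FOR EVERY RANK BOUND r ≥ 2

Claude

*Autonomous unpublished manuscript*

Let a linear program have the $m\times n$ coefficient matrix $F+\theta G$. Freund gave Taylor series for its optimal value and solutions that are valid at all but finitely many $\theta$ for which an optimum exists. We determine how the optimal value can behave at the remaining points. With no assumption on the data, the degree of each rational branch, plus a defect that records a discontinuity at its end, is at most the rank of $G$. For every $r\ge 2$ we prove the converse: a piecewise rational function that obeys the bound $r$ everywhere, including at $\theta=\infty$, is the optimal value of a program with $r+1$ equations and rank $G\le r$. We also count the exceptions. If $m$ is fixed and the matrix has full row rank for some $\theta$, then a suitable choice of optimal bases leaves $O(n^{\lfloor (m+r)/2\rfloor})$ of them. This order is attained for $r=1$ and $r=2$.

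*Key words:* Sensitivity Analysis, Parametric Programming, Optimal Value Function, Rational Function, Breakpoint.

## 1. Introduction

We study the pair of linear programs

$$
\begin{aligned}
P(\theta):&\quad z(\theta)=\max\{c\cdot x \mid A^\theta x=b,\ x\ge 0\},\\
D(\theta):&\quad v(\theta)=\min\{\pi\cdot b \mid \pi A^\theta\ge c\},
\end{aligned}
$$

where $A^\theta=F+\theta G$ is $m\times n$ and $\theta$ is a scalar. Such programs occur when one quantity, such as a blending ratio or an efficiency, enters several constraints. The rank of $G$ counts the independent ways in which it enters.

Mills [14] found the first derivative of $z$ under regularity conditions. Freund [10] found all of them. If $B$ is a nondegenerate optimal basis at $\bar\theta$, with columns $\beta$ and solutions $\bar x,\bar\pi$, then for small $s=\theta-\bar\theta$,

$$
x_\beta(\theta)=\sum_{i\ge0}s^i(-B^{-1}G_\beta)^i\bar x_\beta,\quad
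\pi(\theta)=\sum_{i\ge0}s^i\bar\pi(-G_\beta B^{-1})^i,\quad
z(\theta)=c_\beta x_\beta(\theta).\tag{1}
$$

Using a lemma of Dinkelbach [8], he showed that (1) survives degeneracy except at finitely many $\bar\theta$. His theorem does not say what can happen at these points, or how many there can be.

Jeroslow [11] showed that a single basis serves on one side of any point, and Filar, Altman and Avrachenkov [9] compute the resulting Laurent series. Avrachenkov et al. [3] study discontinuities of $z$, and De Wolf and Smeers [7] describe its generalized gradient. Zuidwijk [16] expresses each rational branch through realization theory, and Derval et al. [6] evaluate branches efficiently. Boveroux et al. [5] prove that optimizing $z$ over an interval is NP-hard. The closest converse known to us is that of Lehrer, Solan and Solan [12], who describe the values of Markov decision processes as functions of the discount factor. It concerns a special family of programs and does not determine the rank. We know of no earlier description of the functions that occur for a given rank.

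When only $b$ or only $c$ varies, the number of breakpoints can be exponential (Murty [15]). Its order in fixed dimension follows from the work of Amenta and Ziegler [2]. The nearest result for a varying matrix is that of Agarwal et al. [1]: the convex hull of $n$ points moving linearly in the plane can change $\Omega(n^2)$ times.

Section 2 proves a rank inequality that holds at every $\bar\theta$, exceptional or not. Section 3 contains the main result: for rank bounds $r\ge2$, this inequality and piecewise rationality are the only restrictions on the optimal value. Rank one obeys a further restriction, and we do not characterize it. Section 4 bounds the number of exceptional points and gives matching examples for ranks one and two.

## 2. Postoptimal analysis at an arbitrary value of the parameter

With the usual infinite values, $z(\theta)=v(\theta)$ unless both programs are infeasible. Define the *outcome* $f(\theta)$ to be this common value, or the symbol $*$ when both are infeasible.

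We do not assume that $A^\theta$ has full row rank. A *basis* is a nonsingular submatrix $B$ of order rank $A^\theta$. Primal and dual variables outside its columns and rows are set to zero, and $G_\beta$ denotes the corresponding submatrix of $G$.

By Cramer's rule and Farkas' lemma, the outcome and the set of optimal bases depend only on the signs of the minors of

$$
\begin{pmatrix}A^\theta&b\\ c&0\end{pmatrix}.\tag{2}
$$

Each minor is a polynomial in $\theta$ of degree at most rank $G$. Hence $f$ is *piecewise rational*. This means that finitely many *cut points* divide $\mathbb R$ into open *pieces*, on each of which $f$ is either a rational function $\varphi$ with no pole there, or one of the constants $+\infty,-\infty,*$. We call $\varphi$ a *branch*. Its degree is the larger of the degrees of its numerator and denominator in lowest terms. Constants have degree zero.

We close the line into a circle $S=\mathbb R\cup\{\infty\}$, with a single point at infinity. Write $G=LR$, where $L$ has rank $G$ columns, and consider

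$$
\max\{c\cdot x\mid Fx+Ly=b,\ Rx-ty=0,\ x\ge0,\ y\text{ free}\}.\tag{3}
$$

For $t\neq0$ its outcome is $f(1/t)$. We define $f(\infty)$ to be its outcome at $t=0$.

Let $a\in S$ be an end of the piece of a branch $\varphi$, and let $\lambda\in[-\infty,+\infty]$ be the limit of $\varphi$ at that end. The *defect* there is

$$
\delta=\begin{cases}
0&\text{if } f(a)=\lambda,\text{ or if } f(a)=*\text{ and }\lambda\text{ is infinite},\\
2&\text{if } f(a)=*\text{ and }\lambda\text{ is finite},\\
1&\text{otherwise.}
\end{cases}
$$

Thus, unless both programs are infeasible at $a$, the defect is $1$ at a one-sided discontinuity and $0$ otherwise.

**Theorem 1.** *Let $r=\operatorname{rank}G$, and suppose that $z(\bar\theta+s)$ is finite for all small $s>0$. Let $\varphi$ be this branch, with limit $\lambda$ and defect $\delta$ at $\bar\theta$. Let $B(s)$ be any basis, with fixed rows and columns, that is optimal for all small $s>0$. Let $\mu,\nu\ge0$ be the orders of the poles of its primal and dual solutions at $s=0$. Then:*

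(i) *$\deg\varphi+\delta\le r$.*

(ii) *If $\lambda$ is finite, then $\deg\varphi+\mu+\nu\le r$.*

(iii) *If $\lambda$ is finite and $\deg\varphi=r$, then $B(0)$ is an optimal basis at $\bar\theta$, and (1) holds for all small $s\ge0$.*

*The same statements hold to the left of $\bar\theta$, and* (i) *holds on both sides of $\infty$.*

Such a basis exists because the minors of (2) have constant signs for small $s>0$; compare [11]. The bound $\deg\varphi\le r$ is also immediate from (2). The theorem adds that each discontinuity, and each order of growth of the solutions, uses up a unit of the rank.

**Proof of Theorem 1.** Let $\Delta=\pm\det B(s)$, with the sign chosen so that $\Delta>0$ for small $s>0$. Put $C=\Delta B^{-1}$, $\tilde x=\Delta x$, $\tilde\pi=\Delta\pi$ and $H=\Delta\varphi$. All are polynomials in $s$, and for small $s\ge0$,

$$
A^{\bar\theta+s}\tilde x=\Delta b,\quad \tilde x\ge0,\quad
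\tilde\pi A^{\bar\theta+s}\ge\Delta c,\quad c\cdot\tilde x=\tilde\pi\cdot b=H.\tag{4}
$$

Up to sign, $\Delta$ and $H$ are minors of (2). If $s^k$ is the highest power of $s$ dividing both, it follows that

$$\deg\varphi+k\le r.\tag{5}$$

Suppose that $\lambda$ is finite. Then $k$ is the order of the zero of $\Delta$, so $\mu,\nu\le k$. For each column index $i$ and row index $j$ of the basis,

$$
\tilde x_i\tilde\pi_j-HC_{ij}=\sum_{h,l}c_hb_l\,(C_{il}C_{hj}-C_{ij}C_{hl}).
$$

By Jacobi's identity, every $2\times2$ minor of $C$ is divisible by $\Delta$. Hence $\Delta x_i\pi_j$ equals $\varphi C_{ij}$ plus a polynomial, and is bounded near $s=0$. If $\mu$ and $\nu$ are both positive, choose $i$ and $j$ that attain them. This gives $\mu+\nu\le k$ in all cases, and (ii) follows from (5).

If also $\deg\varphi=r$, then $k=0$. So $B(0)$ is nonsingular, and it is optimal by (4). Expanding $(B(0)+sG_\beta)^{-1}$ in a geometric series proves (iii).

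For (i) it suffices to show that $\delta\le k$. If $k=0$, evaluate (4) at $s=0$. There are three cases.

- If $\Delta(0)>0$, then $f(\bar\theta)=\lambda$.
- If $\Delta(0)=0<H(0)$, then $\lambda=+\infty$, and $\tilde x(0)$ shows that $D(\bar\theta)$ is infeasible.
- If $\Delta(0)=0>H(0)$, then $\lambda=-\infty$, and $\tilde\pi(0)$ shows that $P(\bar\theta)$ is infeasible.

In each case $\delta=0$. Next suppose that $\delta=2$. Then $\lambda$ is finite. Both $x$ and $\pi$ have poles, because a finite limit of either would be feasible at $\bar\theta$. Thus $k\ge\mu+\nu\ge2$, which completes (i).

For the left side, replace $(\theta,G)$ by $(-\theta,-G)$. For $\infty$, apply (i) to (3), writing $y$ as a difference of nonnegative vectors. The matrix that multiplies $t$ there has rank $r$. □

## 3. Linear programs with a prescribed optimal value

Condition (i) looks at one end of one branch at a time. Our main result is that, for $r\ge2$, no other condition links the branches.

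**Theorem 2.** *Let $r\ge2$ and $f:\mathbb R\to\mathbb R\cup\{+\infty,-\infty,*\}$. The following are equivalent.*

(i) *$f$ is the outcome of some program $P(\theta)$ with $\operatorname{rank}G\le r$.*

(ii) *$f$ is piecewise rational, and $f(\infty)$ can be chosen so that every branch $\varphi$ satisfies $\deg\varphi+\delta\le r$ at each end of its piece.*

*If* (ii) *holds and $f$ has $q$ pieces, the program can be taken to have $r+1$ equations and $O(r^3q)$ variables.*

Theorem 1 shows that (i) implies (ii). For the converse, we construct primal and dual certificates along short intervals and enclose them in finitely generated cones. Certificates from different intervals may violate weak duality. A shear in two coordinates will remove all violations at once.

We first fix some notation. Represent a real $\theta$ by any positive multiple $\xi=(\xi_0,\xi_1)$ of $(1,\theta)$. Represent the left and right ends of the line by positive multiples of $(0,-1)$ and $(0,1)$. Put $[\xi,\xi']=\xi_0\xi'_1-\xi_1\xi'_0$. If $\xi$ lies weakly to the left of $\xi'$, then $[\xi,\xi']\ge0$, with equality exactly when they represent the same point of $S$.

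A *primal vector* is $X=(\tau,\zeta,u,u')$ and a *dual vector* is $Y=(\sigma,\omega,p,p')$, where the first two entries are scalars and $u,u',p,p'\in\mathbb R^r$. Define

$$\langle X,Y\rangle=\tau\omega-\zeta\sigma+p\cdot u'-p'\cdot u.$$

If $X=(\tau,\zeta,\xi'_0U,\xi'_1U)$ and $Y=(\sigma,\omega,\xi_0W,\xi_1W)$, then

$$\langle X,Y\rangle=\tau\omega-\zeta\sigma+[\xi,\xi']\,W\cdot U.\tag{6}$$

To each outcome we attach *witnesses* and two cones in the plane.

| Outcome | Primal witnesses $(\tau,\zeta)$ | Dual witnesses $(\sigma,\omega)$ | Primal cone | Dual cone |
|---|---|---|---|---|
| real $t$ | $(1,t)$ | $(1,t)$ | $\tau\ge0,\ \zeta\le t\tau$ | $\sigma\ge0,\ \omega\ge t\sigma$ |
| $+\infty$ | $(1,0),(0,1)$ | none | $\tau\ge0$ | $\sigma=0,\ \omega\ge0$ |
| $-\infty$ | none | $(1,0),(0,-1)$ | $\tau=0,\ \zeta\le0$ | $\sigma\ge0$ |
| $*$ | $(0,1)$ | $(0,-1)$ | $\tau=0$ | $\sigma=0$ |

In each row the witnesses lie in their cones, and

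$$\tau\omega-\zeta\sigma\ge0\quad\text{on the product of the two cones.}\tag{7}$$

The *limit vector* of a branch at an end $a$ is $(1,\lambda)$ if $\lambda$ is finite, and $(0,\pm1)$ if $\lambda=\pm\infty$. The table shows that *the defect is the number of the two cones of $f(a)$ that do not contain the limit vector.*

Finally, a scalar or vector polynomial of degree at most $k$ can be written as $g(s)=\sum_j g_j\binom kj s^j(1-s)^{k-j}$. The $g_j$ are its *Bernstein coefficients* of degree $k$. Their convex hull contains $g([0,1])$, and $g_0=g(0)$, $g_k=g(1)$. We need the following standard fact.

**Lemma 1.** *If $g$ is scalar and none of $g',g'',\dots$ changes sign on $[0,1]$, then $g_0,\dots,g_k$ is monotone.*

**Proof.** The coefficients of $g'$ are $k(g_{j+1}-g_j)$. By induction on $k$ they lie between $g'(0)$ and $g'(1)$, which do not have opposite signs. □

A *patch* consists of a segment $\xi(s)=(1-s)\xi^-+s\xi^+$, $0\le s\le1$, together with at most two primal and two dual curves

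$$X(s)=(\tau,\zeta,\xi_0U,\xi_1U),\qquad Y(s)=(\sigma,\omega,\xi_0W,\xi_1W).$$

Either $[\xi^-,\xi^+]>0$, or the segment and the curves are constant. The entries $\tau,\zeta,\sigma,\omega$ are polynomials in $s$ of degree at most $r$. The vectors $U,W\in\mathbb R^r$ are polynomials of degree at most $r-1$. We require:

(a) $\langle X(s'),Y(s)\rangle=0$ for all $s,s'$ and all curves of the patch;

(b) at each $s\in[0,1]$, $(\tau,\zeta)$ and $(\sigma,\omega)$ lie in the cones of the outcome prescribed at $\xi(s)$;

(c) the Bernstein coefficients of degree $r-1$ of the coordinates $U_1$ and $W_2$ are positive.

**Lemma 2.** *Under* (ii) *of Theorem 2 there are $O(r^2q)$ patches, ordered from left to right and overlapping only at endpoints, with the following property. Each real $\theta$ lies in a patch whose curves at $\theta$ give, in their first two entries, positive multiples of all the witnesses of $f(\theta)$.*

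**Proof.** At each cut point take a constant patch, formed from the witnesses and the unit vectors $U=e_1$, $W=e_2$.

Divide each piece at an interior point into two closed halves. Each half has one outer end $a$, which is a cut point or $\infty$. Let $\ell(s)$ be the affine function on its segment that is $0$ at $a$ and $1$ at the other end. If $f$ is constant on the piece, multiply the witnesses by $\ell$ and take $U=e_1$, $W=e_2$. Conditions (a)–(c) are then clear.

Otherwise the branch has degree $d\ge1$. Write it as $H(\xi)/\Delta(\xi)$, with coprime homogeneous polynomials of degree $d$ and with $\Delta>0$ on the piece. We use the classical Bézoutian factorization

$$
H(\xi')\Delta(\xi)-H(\xi)\Delta(\xi')=[\xi,\xi']\,W(\xi)\cdot U(\xi').\tag{8}
$$

Here $U$ lists the $d$ monomials of degree $d-1$, and $W$ also has degree $d-1$. The factorization exists because the left side vanishes whenever $[\xi,\xi']=0$. For $\xi\ne0$ we have $U(\xi)\ne0$. Also $W(\xi)\ne0$, since otherwise (8) would make the branch constant.

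Put $(\tau,\zeta)=(\sigma,\omega)=(\Delta,H)$. Then (a) follows from (6) and (8). Condition (b) can fail only at $a$, where $(\Delta,H)$ is a positive multiple of the limit vector. We repair it as follows.

- If the limit vector is outside the primal cone, multiply $\tau,\zeta,U$ by $\ell$. Then append a coordinate $1$ to $U$ and a coordinate $0$ to $W$.
- If it is outside the dual cone, multiply $\sigma,\omega,W$ by $\ell$. Then append a coordinate $0$ to $U$ and a coordinate $1$ to $W$.

Each operation preserves (a) and leaves $U$ and $W$ nowhere zero. Afterwards (b) holds. There are now $d+\delta\le r$ coordinates, and the degree bounds hold, because $d\le r-1$ whenever an operation is made. Pad $U$ and $W$ with zeros to length $r$.

It remains to arrange (c). Replacing $(U,W)$ by $(TU,(T^{-1})^{\mathsf T}W)$, with $T$ invertible, preserves (a) and (b). For each fixed $s$, the resulting product $U_1W_2$ is a nonzero rational function of $T$. Choose $T$ so that this product is not identically zero in $s$. It then has at most $2r$ zeros. Choose $T'$ so that its product is nonzero at all of them.

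Divide the segment into $O(r)$ closed segments, on each of which one of the two products has no zero. Use the corresponding coordinates there, and reverse the signs of coordinates $1$ and $2$ as needed to make $U_1$ and $W_2$ positive. Finally, cut at the zeros of all derivatives, other than identically zero ones, of the four polynomials $U_1,W_2$ obtained from $T$ and $T'$. This makes $O(r^2)$ segments. After each is reparameterized by $[0,1]$, Lemma 1 gives (c). □

**Proof of Theorem 2.** Number the patches of Lemma 2 from left to right. Call the Bernstein coefficients of degree $r$ of their curves *control vectors*. By (a) and bilinearity, $\langle X,Y\rangle=0$ for control vectors of the same patch.

Define the *address* of a primal control vector to be $\alpha(X)=(u_1,u_1')$, and that of a dual one to be $\alpha(Y)=(p_2,p_2')$. If $g_0,\dots,g_{r-1}$ are the coefficients of $U_1$, then the control vector with index $h$ has address

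$$(1-h/r)\,g_h\,\xi^-+(h/r)\,g_{h-1}\,\xi^+,$$

where $g_{-1}=g_r=0$. The same holds for dual vectors, with $W_2$ in place of $U_1$. By (c), each address represents a point of its patch. This point is interior unless the control vector is the value of its curve at an endpoint.

For a constant $M>0$, let $T_j=I+jM\,e_2e_1^{\mathsf T}$. In patch $j$, apply $T_j$ to $u,u'$ and apply $(T_j^{-1})^{\mathsf T}$ to $p,p'$. Let $X$ be a control vector of patch $j$ and $Y$ one of patch $i$, and let $\hat X,\hat Y$ be their images. Since $T_i^{-1}T_j=I+(j-i)Me_2e_1^{\mathsf T}$,

$$
\langle\hat X,\hat Y\rangle=\langle X,Y\rangle+M(j-i)\,[\alpha(Y),\alpha(X)].\tag{9}
$$

For $i=j$ this is zero. For $i\ne j$ the coefficient of $M$ is positive, unless the two addresses represent the same point of $S$. In that case the point is an endpoint of both patches, and $X,Y$ are values of curves there. Then $\langle X,Y\rangle\ge0$ by (6), (b) and (7). There are finitely many pairs, so one large $M$ makes (9) nonnegative for all of them.

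List the transformed primal control vectors as $(\tau_l,\zeta_l,u^l,u'^l)$, adding zero vectors if necessary so that there are at least $r+1$. Take

$$
P(\theta):\quad \max\ \sum_l\zeta_lx_l\quad\text{s.t.}\quad
\sum_l\tau_lx_l=1,\quad \sum_l(u'^l-\theta u^l)x_l=0,\quad x\ge0.\tag{10}
$$

This program has the stated size, and rank $G\le r$.

Fix a real $\theta$ and take the patch given by Lemma 2. A transformed primal curve has at $\theta$ a value $(\tau,\zeta,u,\theta u)$, which is a nonnegative combination of the listed vectors. If $\tau>0$, it gives a feasible solution of (10) with value $\zeta/\tau$. If $\tau=0<\zeta$, it gives a ray that proves $D(\theta)$ infeasible.

A transformed dual curve has a value $(\sigma,\omega,p,\theta p)$. Since (9) is nonnegative,

$$\omega\tau_l+p\cdot(u'^l-\theta u^l)\ge\sigma\zeta_l\quad\text{for all }l.$$

If $\sigma>0$, then $(\omega,p)/\sigma$ is dual feasible with value $\omega/\sigma$. If $\sigma=0>\omega$, then $(\omega,p)$ proves $P(\theta)$ infeasible. In each row of the table, the witnesses therefore certify that the outcome is $f(\theta)$. □

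On a compact interval the condition at infinity disappears. The result then also covers matrix games, which were the other subject of [14].

**Corollary 1.** *Let $r\ge2$, and let $g$ be a real-valued function on a compact interval.*

(i) *$g$ is the restriction of some $z$ with $\operatorname{rank}G\le r$ if and only if it is piecewise rational, every branch has degree at most $r$, and every branch whose limit at an end differs from the value of $g$ there has degree at most $r-1$.*

(ii) *$g$ is the value of a matrix game with payoff $F+\theta G$ and $\operatorname{rank}G\le r$ if and only if it is continuous and piecewise rational, with branches of degree at most $r$. The minimizer needs only $r+1$ pure strategies.*

**Proof.** Necessity in (i) is Theorem 1. For sufficiency, extend $g$ by $-\infty$ and apply Theorem 2.

The value of a game is continuous in $\theta$, and it is the value of a linear program with the same rank. This gives necessity in (ii). For sufficiency, use the construction for (i), omitting the factor $\ell$ on real constant pieces, where continuity makes it unnecessary. Then $\tau$ is positive on all primal curves, and the optimal dual multipliers $p(\theta)$ that we constructed are bounded.

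Cutting also at the zeros of the derivatives of $\tau$ makes every $\tau_l$ positive, by Lemma 1. Scale the columns of (10) so that $\tau_l=1$. Let $p^0,\dots,p^r$ span a simplex containing every $p(\theta)$, and take the payoffs $\zeta_l-p^i\cdot(u'^l-\theta u^l)$. An optimal solution of (10) guarantees the maximizer $g(\theta)$. The mixture representing $p(\theta)$ holds the payoff down to $g(\theta)$. □

**Corollary 2.** *Let $r=\operatorname{rank}G\ge1$. If $z$ is finite near $\bar\theta$ and has $2r$ derivatives at $\bar\theta$, then it is analytic there. For every $r\ge2$, the existence of $2r-1$ continuous derivatives is not enough.*

**Proof.** The difference of the two branches has a numerator of degree at most $2r$ and a zero of order at least $2r+1$, so it vanishes identically. For the second claim, apply Corollary 1 to the function equal to $\theta^r$ on $[-\frac12,0]$ and to $\theta^r/(1-\theta^r)$ on $[0,\frac12]$. □

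Some examples show how the theorem determines the rank.

- On a compact interval, three equations and rank two produce every continuous quadratic spline. They also produce every piecewise linear function, with arbitrary jumps.
- The function $\theta^2$ needs rank two. If its value at $0$ is changed to $1$, it needs rank three.
- The function $\theta|\theta|/(1+\theta^2)$ needs rank two on each compact interval of positive length. On the whole line it needs rank three, because no choice of $f(\infty)$ gives both branches defect zero.

The hypothesis $r\ge2$ cannot be dropped from Theorem 2. If $G=LR$ has rank one, then $z(\theta)\ge t$ exactly when the line $u'=\theta u$ meets the convex set

$$\{(u,u')\mid Fx+Lu'=b,\ Rx=u,\ c\cdot x\ge t\text{ for some }x\ge0\}.$$

The lines through the origin that meet a convex set form a connected subset of $S$. So $\{\theta\in\mathbb R\mid z(\theta)\ge t\}$ has at most two components. A sum of three tent functions with disjoint supports violates this, although it satisfies (ii) with $r=1$.

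## 4. The number of exceptional values

In this section, as in [10], all bases have order $m$. Let $E$ be the set of all boundary points of the sets $\{\theta\mid\beta\text{ is optimal at }\theta\}$. These are Freund's breakpoints. For fixed $m$, counting the roots of all minors of (2) gives $|E|=O(n^{m+1})$. The rank gives a better exponent.

**Theorem 3.** *Fix $m$ and $1\le r\le m$.*

(i) *Suppose that $\operatorname{rank}G\le r$ and that $A^\theta$ has rank $m$ for some $\theta$. Then $O(n^{\lfloor(m+r)/2\rfloor})$ points divide $\mathbb R$ into open intervals, on each of which either $P(\theta)$ never has an optimum or one basis is optimal throughout. In the latter case (1) holds for that basis at every point of the interval. For almost every $c$, the same bound holds for $|E|$.*

(ii) *For $r=1$ and $r=2$ there are such programs for which $z$ is finite and continuous, but not differentiable, at $\Omega(n^{\lfloor(m+r)/2\rfloor})$ points.*

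*The implied constants depend only on $m$.*

Part (i) uses linearization, a familiar device of computational geometry. Part (ii) uses the next lemma. Its polyhedron is a deformed product in the manner of [2], built from reflections as in Ben-Tal and Nemirovski [4]. The additional step for rank two is to measure the distance between its shadow and a parabola.

**Lemma 3.** *For positive integers $N$ and $k$ there is a polyhedron $Q_k\subset\mathbb R^{2k}$, given by $k(N+1)$ inequalities, with two coordinates $t,y$ such that, for each $t\in[0,N^k]$, the least attainable $y$ is $t^2-\operatorname{dist}(t,\mathbb Z)^2$.*

**Proof.** Put $\gamma(t,y;a)=y-2at+a^2$. We show by induction that $\gamma(t,y;i)\ge0$ on $Q_k$ for all integers $0\le i\le N^k$, and that the stated value is attained. For $k=1$, take these inequalities as the definition.

Given $Q_k$, let $\Lambda=N^k$ and $\psi(a)=\operatorname{dist}(a,2\Lambda\mathbb Z)$. Introduce new coordinates $t',y'$ and require

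$$\gamma(t',y';a)-\gamma(t,y;\psi(a))\ge0\quad\text{for }a=0,\Lambda,\dots,N\Lambda.\tag{11}$$

Between consecutive multiples of $\Lambda$, $\psi$ is affine with slope $\pm1$, so the left side of (11) is affine in $a$. Thus (11) holds on all of $[0,N\Lambda]$. Since $\psi$ maps integers to integers in $[0,\Lambda]$, we get $\gamma(t',y';i)\ge0$ for all integers $0\le i\le N\Lambda$.

For attainment, take $t=\psi(t')$ and give $y,y'$ the stated values. The points $t$ and $t'$ are equally far from $\mathbb Z$, so the left side of (11) is $(t'-a)^2-(\psi(t')-\psi(a))^2\ge0$. □

**Proof of Theorem 3.** (i) Write $G=LR$, where $L$ has $r$ columns, and let

$$Q=\{(\pi,\pi')\in\mathbb R^{m+r}\mid \pi F+\pi'R\ge c\}.$$

Call a set of columns *tight* if its inequalities are all equalities at some point of $Q$. For almost every $c$, no tight set has more than $m+r$ members. Assume this first. After the lineality space is factored out, each tight set is tight at a vertex. By McMullen's upper bound theorem [13], a polyhedron with $n$ inequalities and dimension at most $m+r$ has $O(n^{\lfloor(m+r)/2\rfloor})$ vertices. The same bound therefore holds for the number of tight sets.

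If $\beta$ is optimal at $\theta$, then $(\pi,\theta\pi L)\in Q$, so $\beta$ is tight. Let $\bar\theta$ be a boundary point of its region of optimality. Either the basis is singular at $\bar\theta$, or it is optimal there and some basic variable or reduced cost vanishes at $\bar\theta$ without vanishing identically. If this is the reduced cost of column $j$, then $\beta\cup\{j\}$ is tight.

In all cases $\bar\theta$ is a root of a nonzero minor of (2) whose columns, apart from the last column of (2), form a tight set. Each tight set accounts for $O(1)$ roots. This bounds $|E|$, and the set of optimal bases is constant between consecutive points of $E$.

For arbitrary $c$, choose vectors $c^l\le c$ of the preceding kind that converge to $c$. Pass to a subsequence along which the sets $E^l$ have equal size and their ordered points converge in $[-\infty,+\infty]$. We may also assume that, for each $j$, the $j$th complementary interval either has no optimal basis for any $l$, or has an optimal basis $\beta_j$ independent of $l$.

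Cut $\mathbb R$ at the finite limit points and at the at most $r$ points where $A^\theta$ loses rank. Let $I$ be one of the remaining intervals. There is an index $j$ such that each $\theta\in I$ lies in the $j$th interval for all large $l$. If $P(\theta)$ has an optimum for some $\theta\in I$, so does the program with objective $c^l\le c$, and hence $\beta_j$ exists. Its nonsingularity and primal feasibility do not depend on $c$, and its dual feasibility passes to the limit. So $\beta_j$ is optimal throughout $I$.

(ii) We construct $D(\theta)$. Write $Q_k$ as $ta+ya'+Zh\ge g$, where $h\in\mathbb R^{2k-2}$ collects the other coordinates. In variables $w,\eta\in\mathbb R$ and $h'\in\mathbb R^{2k-2}$, impose

$$wa+\eta a'+Zh'-\theta wg\ge0,\qquad w\ge0.\tag{12}$$

Let $1\le1/\theta\le N^k$. For $w>0$, (12) says that $(1/\theta,\ \eta/(\theta w),\ h'/(\theta w))\in Q_k$. If $i$ is an integer nearest to $1/\theta$, Lemma 3 shows that the least attainable value of $\eta/w$ is $2i-i^2\theta>0$.

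For $r=1$, take $k=\lfloor(m+1)/2\rfloor$, fix $\eta=1$, and minimize $-w$. There are $2k-1$ variables, and $\theta$ multiplies only $w$. The value $-1/(2i-i^2\theta)$ has a corner at each of the $N^k-1$ half-integer values of $1/\theta$.

For $r=2$, take $k=\lfloor m/2\rfloor$. The least attainable value of $(\theta\eta-w)/w$ is

$$e(\theta)=-(1-i\theta)^2.$$

Choose distinct numbers $\varepsilon_1,\dots,\varepsilon_N$ in $(-(2N^k)^{-2},0)$ and put

$$\Phi(e)=1+\sum_{j=1}^N\max(e-\varepsilon_j,0)=\max_{0\le j\le N}(\rho_je+\rho_j').$$

Add to (12) the $N+1$ constraints $\rho_j(\theta\eta-w)+\rho_j'w\le1$, and minimize $-w$. There are $2k$ variables, and $\theta$ multiplies only $w$ and $\eta$. Since $\Phi$ is positive and nondecreasing,

$$z(\theta)=v(\theta)=-1/\Phi(e(\theta)).$$

For each integer $1\le i<N^k$, let $1/\theta$ move from $i$ to $i+\frac12$. Then $e(\theta)$ moves from $0$ to $-(2i+1)^{-2}$ and crosses every $\varepsilon_j$ with nonzero derivative. This gives $N(N^k-1)$ corners.

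In both cases, add an unused variable if one is needed to reach $m$ variables. The optimal solutions constructed above are bounded on the range considered, so we may add a sufficiently large upper bound on each variable without changing the value. The matrix then has rank $m$. There are $O(N)$ constraints, so taking $N$ proportional to $n$ and repeating constraints as needed completes the proof. □

For even $m$, the worst case for rank two thus exceeds the worst case for rank one by a factor of order $n$. We do not know whether the exponent in (i) is attained for all larger ranks.
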